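\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\tloss}{\widetilde{\ell}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{One moment is enough: A short proof of the\\ high-probability regret bound for Exp3-IX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the theorem of Neu (2015) that the \textsc{Exp3-IX} algorithm has regret $O(\sqrt{KT\log K})$ with high probability in the non-stochastic $K$-armed bandit problem. The usual proof bounds the regret for estimated losses and then returns to the true losses through two concentration arguments. We give a shorter proof that bounds an exponential moment of the true regret directly. It consists of one elementary computation about a single round, followed by the inequalities of Jensen and Markov. It covers both the fixed-horizon and the anytime algorithm, holds against adaptive adversaries at every confidence level, and gives slightly smaller bounds. The same computation also handles bandits with expert advice.
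\end{abstract}

\section{Introduction}

The non-stochastic bandit problem of Auer, Cesa-Bianchi, Freund and Schapire \cite{ACFS02} is a game with $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$. In round $t$, an adversary assigns a loss $\ell_{t,i}\in[0,1]$ to every arm $i$. The learner draws an arm $I_t$ from a distribution $p_t$ of its choice, and sees only the loss $\ell_{t,I_t}$ that it pays. Its \emph{regret} after $T$ rounds is
\[
 R_T=\max_{j\in[K]}\sum_{t=1}^T\bigl(\ell_{t,I_t}-\ell_{t,j}\bigr).
\]
The adversary may randomize and may adapt to earlier rounds. We write $\F_{t-1}$ for everything that is determined before $I_t$ is drawn, including $\ell_t$ and $p_t$, so that $\mathbb{P}[I_t=i\mid\F_{t-1}]=p_{t,i}$.

Early bounds on $R_T$ that hold with high probability were proved for algorithms that mix $p_t$ with the uniform distribution \cite{ACFS02,BC12}. Neu \cite[Theorem~1]{Neu15} showed that the \emph{implicit exploration} (IX) estimates of Koc\'ak, Neu, Valko and Munos \cite{KNVM14} make this mixing unnecessary. His argument is the simplest one we know of, and the textbook treatment \cite[Chapter~12]{LS20} follows the same plan.

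Here we prove the whole theorem by a more direct route. The idea is easiest to state for a constant learning rate $\eta$. If $R_{t,j}$ is the regret against arm $j$ after $t$ rounds, then
\begin{equation}\label{eq:idea}
 \frac{\exp(\eta R_{t,j})}{p_{t+1,j}}
\end{equation}
grows in conditional expectation by a factor of at most $1+K\eta^2$ per round. This ratio starts at $K$ and is at least $\exp(\eta R_{t,j})$, so Markov's inequality finishes the proof. Decreasing learning rates cost one application of Jensen's inequality.

Section~\ref{sec:est} recalls the algorithm and compares our approach with earlier ones. Section~\ref{sec:main} contains the complete proof and its extension to expert advice. Section~\ref{sec:disc} discusses the scope of the argument.

\section{Separate and joint control of the estimates}\label{sec:est}

Given learning rates $\eta_t>0$ and IX parameters $\gamma_t>0$, \textsc{Exp3-IX} is defined by
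\begin{equation}\label{eq:alg}
 p_{t,i}\propto\exp\Bigl(-\eta_t\sum_{s=1}^{t-1}\tloss_{s,i}\Bigr),
 \qquad
 \tloss_{t,i}=\frac{\ell_{t,i}}{p_{t,i}+\gamma_t}\,\mathbb{I}_{\{I_t=i\}}.
\end{equation}
The analysis in \cite{Neu15} starts from the regret bound for exponential weights with varying learning rates \cite{BC12}, applied to the estimates $\tloss_t$. After accounting for their bias, it is left with two random sums. One is the estimation error $\sum_t(\tloss_{t,j}-\ell_{t,j})$ of the comparator $j$. The other is the weighted total $\sum_t(\eta_t/2+\gamma_t)\sum_i\tloss_{t,i}$. A concentration lemma for weighted sums of IX estimates is proved and applied to each, and the failure probabilities are added.

The regret bound and the concentration lemma each require an induction over the rounds on an exponential potential. We replace both by a single induction, which involves the variables
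\begin{equation}\label{eq:D}
 D_t(j,k)=\bigl(\ell_{t,I_t}-\ell_{t,j}\bigr)+\bigl(\tloss_{t,j}-\tloss_{t,k}\bigr),
 \qquad j,k\in[K].
\end{equation}
They have two useful properties. On the diagonal $k=j$ the estimates cancel, and the true regret of the round remains. Moreover, $k$ enters only through $-\tloss_{t,k}$, just as it does in the weights \eqref{eq:alg}.

The closest precedent that we know for this joint treatment is due to Foster, Rakhlin, Sekhari and Sridharan \cite[Section~2.1]{FRSS22}, who build on exploration by optimization \cite{LS20b}. Their algorithm minimizes the mean regret of a round plus an exponential moment of a difference of estimates, like the second bracket in \eqref{eq:D} with $k$ drawn from the exponential weights. We move the realized regret into the same exponent and bound the result by hand for \textsc{Exp3-IX}. The scalar estimates in this computation come from \cite{Neu15}, notably inequality \eqref{eq:scalar} below and the expression for the bias. Handling decreasing learning rates by Jensen's inequality is a standard device; see \cite{Che10} and \cite[Lemma~1]{REGK14}.

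\section{High-probability regret bounds via one exponential moment}\label{sec:main}

The following lemma concerns a single round. It holds for the IX estimates under any sampling distribution $p_t$.

\begin{lemma}\label{lem:round}
If $0<\eta_t=2\gamma_t\le1$, then for every $j\in[K]$,
\[
 \E\biggl[\,\sum_{k=1}^K p_{t,k}\,e^{\eta_tD_t(j,k)}\biggm|\F_{t-1}\biggr]\le1+K\eta_t^2.
\]
\end{lemma}

\begin{proof}
We drop the index $t$. Besides $1+x\le e^x$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we use
\begin{equation}\label{eq:scalar}
 p\exp\Bigl(\frac{c}{p+\eta/2}\Bigr)\le p+c
 \qquad(p\ge0,\ \ 0\le c\le\eta).
\end{equation}
This is trivial for $p=0$. For $p>0$ it holds because $\log\frac{p+c}{p}=\int_p^{p+c}\frac{du}{u}\ge\frac{c}{p+c/2}$, by convexity of $1/u$.

Put $a=\eta\ell_j$ and $x_i=\eta\ell_i/(p_i+\eta/2)$. Let $G_i$ be the value of the sum over $k$ when arm $i$ is drawn, so that the expectation equals $\sum_ip_iG_i$. We have $G_j=p_j+(1-p_j)e^{x_j}$, and \eqref{eq:scalar} with $c=a$ gives
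\[
 p_jG_j\le p_j+(1-p_j)a.
\]
For $i\ne j$, we have
\[
 G_i=e^{-a}e^{\eta\ell_i}\bigl(1-p_i+p_ie^{-x_i}\bigr)
 \le e^{-a}\exp\bigl(\eta\ell_i-p_ix_i+p_ix_i^2/2\bigr)
 \le e^{-a}e^{\eta x_i},
\]
where the last step uses $\eta\ell_i-p_ix_i=\eta x_i/2$ and $p_ix_i\le\eta$. Hence \eqref{eq:scalar} with $c=\eta^2\ell_i$ gives $p_iG_i\le p_ie^{-a}+\eta^2$. Summing over all arms,
\[
 \sum_{i=1}^Kp_iG_i\le p_j+(1-p_j)\bigl(a+e^{-a}\bigr)+(K-1)\eta^2\le1+K\eta^2,
\]
because $a+e^{-a}\le1+a^2/2\le1+\eta^2$.
\end{proof}

We now apply the lemma in two settings. Table~\ref{tab:bounds} lists the resulting bounds next to those of \cite[Theorems~1 and~2]{Neu15}. In each row the algorithm, its parameters and the leading term are the same, and our confidence term is smaller. The statements below therefore imply the original ones.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|c|}
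\hline
\textbf{Setting} & \textbf{Leading term} & \textbf{Confidence term in \cite{Neu15}} & \textbf{Here}\\
\hline
Fixed horizon & $2\sqrt{2KT\log K}$ & $\Bigl(\sqrt{\frac{2KT}{\log K}}+1\Bigr)\log\frac2\delta$ & $\sqrt{\frac{KT}{2\log K}}\,\log\frac1\delta$\\
Anytime & $4\sqrt{KT\log K}$ & $\Bigl(2\sqrt{\frac{KT}{\log K}}+1\Bigr)\log\frac2\delta$ & $\sqrt{\frac{KT}{\log K}}\,\log\frac1\delta$\\
$N$ experts & $2\sqrt{2KT\log N}$ & $\Bigl(\sqrt{\frac{2KT}{\log N}}+1\Bigr)\log\frac2\delta$ & $\sqrt{\frac{KT}{2\log N}}\,\log\frac1\delta$\\
\hline
\end{tabular}
\caption{With probability at least $1-\delta$, the regret is at most the leading term plus the confidence term.}
\label{tab:bounds}
\end{table}

\subsection{Multi-armed bandits}

\begin{theorem}\label{thm:main}
Let $1\ge\eta_1\ge\eta_2\ge\dots>0$ be deterministic and let $\gamma_t=\eta_t/2$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the regret of \textsc{Exp3-IX} obeys
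\begin{equation}\label{eq:main}
 R_T\le\frac{2\log K+\log(1/\delta)}{\eta_T}+K\sum_{t=1}^T\eta_t.
\end{equation}
In particular, the constant rate $\eta_t=\sqrt{\frac{2\log K}{KT}}$ yields
\[
 R_T\le2\sqrt{2KT\log K}+\sqrt{\frac{KT}{2\log K}}\,\log(1/\delta),
\]
and the anytime rate $\eta_t=\sqrt{\frac{\log K}{Kt}}$ yields
\[
 R_T\le4\sqrt{KT\log K}+\sqrt{\frac{KT}{\log K}}\,\log(1/\delta).
\]
\end{theorem}

\begin{proof}
The sums $S_t(j,k)=\sum_{s=1}^tD_s(j,k)$ are bounded random variables. For $\eta>0$, define
\[
 \Phi_t(\eta)=\frac1\eta\log\E\biggl[\frac1{K^2}\sum_{j,k}e^{\eta S_t(j,k)}\biggr].
\]
This is the logarithm of the power mean of order $\eta$ of $e^{S_t(j,k)}$, taken over the game and an independent uniform pair $(j,k)$. By Jensen's inequality, it is nondecreasing in $\eta$.

For fixed $j$, the numbers $e^{\eta_tS_{t-1}(j,k)}$ are proportional to $p_{t,k}$, by \eqref{eq:alg} and \eqref{eq:D}. Therefore
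\[
 \sum_ke^{\eta_tS_t(j,k)}
 =\Bigl(\sum_ke^{\eta_tS_{t-1}(j,k)}\Bigr)\Bigl(\sum_kp_{t,k}\,e^{\eta_tD_t(j,k)}\Bigr).
\]
The first factor is $\F_{t-1}$-measurable. By Lemma~\ref{lem:round}, the second has conditional expectation at most $e^{K\eta_t^2}$. Summing over $j$ and taking expectations gives, with $\eta_0=\eta_1$,
\[
 \Phi_t(\eta_t)\le\Phi_{t-1}(\eta_t)+K\eta_t\le\Phi_{t-1}(\eta_{t-1})+K\eta_t.
\]
As $\Phi_0=0$, we get $\Phi_T(\eta_T)\le K\sum_{t=1}^T\eta_t$. Since $R_T=\max_jS_T(j,j)$, it follows that
\[
 \E\bigl[e^{\eta_TR_T}\bigr]
 \le\E\biggl[\sum_{j,k}e^{\eta_TS_T(j,k)}\biggr]
 \le K^2\exp\Bigl(\eta_TK\sum_{t=1}^T\eta_t\Bigr),
\]
and Markov's inequality gives \eqref{eq:main}. Both particular rates are at most $1$ because $2\log K\le K$. Their bounds follow by substitution, using $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$ for the second.
\end{proof}

\subsection{Bandits with expert advice}

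Suppose now that, before $I_t$ is drawn, each of $N\ge2$ experts announces a distribution $\xi_t(n)$ on $[K]$. This advice is part of $\F_{t-1}$. The regret is measured against the best expert:
\[
 R_T^\xi=\max_{m\in[N]}\sum_{t=1}^T\bigl(\ell_{t,I_t}-\langle\xi_t(m),\ell_t\rangle\bigr).
\]
The \textsc{Exp4-IX} algorithm \cite{Neu15} keeps the estimates $\tloss_t$ of \eqref{eq:alg} and samples from $p_t=\sum_n\pi_{t,n}\xi_t(n)$. Here $\pi_t$ is the distribution on $[N]$ with $\pi_{t,n}\propto\exp\bigl(-\eta_t\sum_{s<t}\langle\xi_s(n),\tloss_s\rangle\bigr)$.

\begin{theorem}\label{thm:experts}
Let $(\eta_t)$, $(\gamma_t)$, $T$ and $\delta$ be as in Theorem~\ref{thm:main}. With probability at least $1-\delta$, the regret of \textsc{Exp4-IX} obeys
\[
 R_T^\xi\le\frac{2\log N+\log(1/\delta)}{\eta_T}+K\sum_{t=1}^T\eta_t.
\]
\end{theorem}

\begin{proof}
For $m,n\in[N]$, let
\[
 D_t^\xi(m,n)=\sum_{j,k}\xi_{t,j}(m)\,\xi_{t,k}(n)\,D_t(j,k)
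 =\ell_{t,I_t}-\langle\xi_t(m),\ell_t\rangle+\langle\xi_t(m)-\xi_t(n),\tloss_t\rangle.
\]
By convexity of the exponential,
\[
 \sum_n\pi_{t,n}\,e^{\eta_tD_t^\xi(m,n)}\le\sum_j\xi_{t,j}(m)\sum_kp_{t,k}\,e^{\eta_tD_t(j,k)},
\]
and Lemma~\ref{lem:round} bounds the conditional expectation of the right-hand side by $1+K\eta_t^2$. For fixed $m$, the numbers $\exp\bigl(\eta_t\sum_{s<t}D_s^\xi(m,n)\bigr)$ are proportional to $\pi_{t,n}$. Also, $R_T^\xi=\max_m\sum_tD_t^\xi(m,m)$. So the proof of Theorem~\ref{thm:main} applies with $D_t^\xi$ and $\pi_t$ in place of $D_t$ and $p_t$, averaging over the $N^2$ pairs of experts.
\end{proof}

The choice $\eta_t=\sqrt{2\log N/(KT)}$ gives the last row of Table~\ref{tab:bounds}. If this rate exceeds $1$, the leading term in that row exceeds $T$, so the bound holds trivially.

\section{Discussion}\label{sec:disc}

For a constant learning rate, $\sum_ke^{\eta S_t(j,k)}$ is exactly the ratio \eqref{eq:idea}, and the appeal to Jensen's inequality is not needed. The proof then amounts to the statement that
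\[
 (1+K\eta^2)^{-t}\sum_{j=1}^K\frac{\exp(\eta R_{t,j})}{p_{t+1,j}}
\]
is a supermartingale starting at $K^2$. The loss estimates appear in it only through the sampling probabilities.

The gain is mainly in simplicity, and the numerical improvement is smaller than Table~\ref{tab:bounds} suggests. The last display in the proof of \cite[Theorem~1]{Neu15} is sharper than the statement of that theorem, and exceeds \eqref{eq:main} by only $(\log2)/\eta_T+\log(2/\delta)$.

We did not use the concentration lemma \cite[Lemma~1]{Neu15}, but it too follows quickly from \eqref{eq:scalar}, which is valid for every $\eta>0$. For $\F_{t-1}$-measurable weights $\alpha_{t,i}\in[0,2\gamma_t]$,
\[
 \E\Bigl[e^{\sum_i\alpha_{t,i}\tloss_{t,i}}\Bigm|\F_{t-1}\Bigr]
 =\sum_ip_{t,i}\exp\Bigl(\frac{\alpha_{t,i}\ell_{t,i}}{p_{t,i}+\gamma_t}\Bigr)
 \le1+\sum_i\alpha_{t,i}\ell_{t,i}
 \le e^{\sum_i\alpha_{t,i}\ell_{t,i}}.
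\]
Iterating over the rounds and applying Markov's inequality gives $\sum_{t,i}\alpha_{t,i}(\tloss_{t,i}-\ell_{t,i})\le\log(1/\delta)$ with probability at least $1-\delta$.

Like the original analysis, ours needs deterministic learning rates, since $\Phi_t$ contains an unconditional expectation. We have not revisited the results of \cite{Neu15} on tracking and on side-observations. The latter would need a different one-round lemma, because Lemma~\ref{lem:round} uses the fact that at most one estimate is nonzero in each round.

\begin{thebibliography}{9}

\bibitem{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{BC12}
S.~Bubeck and N.~Cesa-Bianchi.
Regret analysis of stochastic and nonstochastic multi-armed bandit problems.
\emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.

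\bibitem{Che10}
A.~Chernov.
On Theorem 2.3 in ``Prediction, Learning, and Games'' by Cesa-Bianchi and Lugosi.
arXiv:1011.5668, 2010.

\bibitem{REGK14}
S.~de Rooij, T.~van Erven, P.~D. Gr\"unwald and W.~M. Koolen.
Follow the leader if you can, hedge if you must.
\emph{Journal of Machine Learning Research}, 15, 2014. arXiv:1301.0534.

\bibitem{FRSS22}
D.~J. Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan.
On the complexity of adversarial decision making.
In \emph{Advances in Neural Information Processing Systems 35}, 2022. arXiv:2206.13063.

\bibitem{KNVM14}
T.~Koc\'ak, G.~Neu, M.~Valko and R.~Munos.
Efficient learning by implicit exploration in bandit problems with side observations.
In \emph{Advances in Neural Information Processing Systems 27}, 2014.

\bibitem{LS20}
T.~Lattimore and Cs.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem{LS20b}
T.~Lattimore and Cs.~Szepesv\'ari.
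Exploration by optimisation in partial monitoring.
In \emph{Conference on Learning Theory}, 2020. arXiv:1907.05772.

\bibitem{Neu15}
G.~Neu.
Explore no more: Improved high-probability regret bounds for non-stochastic bandits.
In \emph{Advances in Neural Information Processing Systems 28}, pages 3168--3176, 2015. arXiv:1506.03271.

\end{thebibliography}

\end{document}
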